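# What a Mirror Cannot See: The Limits of Implicit Regularization on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an over-parametrized linear model, stochastic mirror descent (SMD) converges to a point that depends on the training data only through the set $\mathcal W$ of interpolating weight vectors. We ask how much $\mathcal W$ reveals about a binary Gaussian mixture, and whether a well-chosen mirror can extract it. In the proportional regime, we find two strict losses whenever the coordinates of the class mean are non-Gaussian. First, $\mathcal W$ forgets part of the data: we give a lower bound on the error of every rule that selects a point from $\mathcal W$ alone, including non-convex potentials. Second, no convex mirror uses all that remains. Two runs of plain stochastic gradient descent (SGD), with a coordinatewise map between them, outperform every convex mirror, even one tailored to the data distribution. Further runs approach the lower bound when a scalar equation has a unique solution. Under a log-concavity condition, the bound is attained by training with a mirror that is *worse* than SGD and extrapolating away from its output.

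## 1. Introduction

An over-parametrized linear model fits its training set in infinitely many ways, and the training algorithm picks one of them. SMD picks the fit that minimizes its potential, or mirror [2, 3]. Akhtiamov and Hassibi [1] computed the resulting generalization error on binary Gaussian mixtures and showed that a mirror suited to the data can improve greatly on SGD.

Every mirror, however, works with the same input, the affine set $\mathcal W$ of solutions to the $n$ interpolation equations. In a Gaussian mixture, all the signal lies in one linear combination of these equations, and the solution set does not record which one. So we ask: *how much does $\mathcal W$ know about the classes, and can a mirror extract it?*

The answer is expressed through one decreasing function $R$, built from Fisher information in Section 2.4. A classifier with normalized margin $\rho$ has error $Q(\rho)$, where $Q$ is the standard normal tail.

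| Method | Limiting squared margin |
|---|---|
| SGD | $R(\infty)$ |
| Any convex mirror | at most $R_{\rm mir}$ |
| $k+1$ runs of SGD, using only $\mathcal W$ | $R(v_k)$ |
| Any interpolator computed from $\mathcal W$ | at most $R(v_*)$, in the sense of expected error |
| Best interpolator computed from the data | $R(1/\delta)$, where $\delta=\lim n/d$ |

For every non-Gaussian coordinate distribution in our model and every $\delta\in(0,1)$,
$$R(\infty)\le R_{\rm mir}<R(v_1)<R(v_2)<\dots<R(v_*)<R(1/\delta).\tag{1}$$

The closest earlier results concern regression. Varma and Hassibi [4] bound the error of separable convex potentials and attain their bound under log-concavity, with a construction that goes back to [5]. Celentano and Montanari [6] show that convex penalties fall short of message passing when a smoothed prior is not log-concave. Our gap holds for every non-Gaussian prior, log-concave or not, and our lower bound at $v_*$ needs neither separability nor convexity. Lower bounds for all interpolators appear in [7] for regression and in [8] for mixtures with label noise. They measure the cost of lying in $\mathcal W$, whereas we also measure the cost of observing only $\mathcal W$.

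Our restart scheme is orthogonal approximate message passing [9, 10], with SGD carrying out the linear step. We analyze it by the conditioning method of [11], as in [10]. The lower bound uses the mutual information formula for compressed sensing [12, 13].

Section 2 sets up the model and tools, and Section 3 states the main theorems. Sections 4 and 5 treat examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Stochastic Mirror Descent

Given data $(x_i,y_i)_{i\le n}$, let
$$\mathcal W=\{w\in\mathbb R^d: x_i^Tw=y_i\text{ for all }i\}.$$
With suitable step sizes, SMD started at the minimizer of a differentiable, strictly convex potential $\psi$ converges to
$$w_\psi\in\arg\min_{w\in\mathcal W}\psi(w)\tag{2}$$
(see [2, 3]). As in [1], we study (2) directly.

By a *mirror* we mean any deterministic convex function $\psi:\mathbb R^d\to\mathbb R$ with a unique minimizer. It may be non-smooth and non-separable, and it may depend on $n$, $d$ and the prior introduced below. This covers all $\ell_p$ norms with $1\le p\le\infty$. Through Bregman divergences, it also covers all fixed initializations. If (2) has several solutions, our bound applies to each.

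We write ${\rm SGD}(u)$ for the limit of SGD started at $u$, which is the Euclidean projection of $u$ onto $\mathcal W$. We set $w_0={\rm SGD}(0)$.

### 2.2 Binary Classification for a Gaussian Mixture Model

The labels are $y_i=\pm1$, and $y_ix_i=\mu+z_i$ with independent $z_i\sim\mathcal N(0,I_d)$. The coordinates of $\sqrt d\,\mu$ are independent copies of a variable $M$, independent of the noise, with
$$\mathbb EM=0,\qquad \mathbb EM^2=r^2>0,\qquad \mathbb EM^4<\infty.$$
We let $n/d\to\delta\in(0,1)$ and put $\alpha=1-\delta$. The generalization error of $w$ is $Q(\rho(w))$, where $\rho(w)=\mu^Tw/\|w\|$. Limits of random quantities are in probability.

Let $\bar x=\frac1n\sum_iy_ix_i$, and let $P$ be the orthogonal projection onto
$$V=\{w: y_1x_1^Tw=\dots=y_nx_n^Tw\}.$$

**Lemma 1.** *The vector $\bar x$ is sufficient for $\mu$. The subspace $V$ is uniformly distributed, has dimension $d-n+1$, and is independent of $(\mu,\bar x)$. The set $\mathcal W$ and the pair $(P,P\bar x)$ determine each other, and*
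$$w_0=\frac{P\bar x}{\|P\bar x\|^2},\qquad {\rm SGD}(u)=w_0+Pu-\frac{u^Tw_0}{\|w_0\|^2}\,w_0.\tag{3}$$

*Proof.* See the Appendix.

Thus $\mathcal W$ amounts to $d-n+1$ random linear measurements of $\bar x$. Each new sample makes $\bar x$ more accurate, but removes one measurement.

**Remark 2.** The results also hold for balanced classes with means $\nu\pm\mu$, where $\nu$ is an independent centered isotropic Gaussian vector of any variance. This includes Model 1 of [1], with $M$ Gaussian. Indeed, $\nu$ only rescales one of the Gaussian normals to $V$, so the law of $(\mu,\bar x,V)$ is unchanged. Given the data, $\nu$ has mean orthogonal to $V$ and covariance at most $I_d/n$. Hence $\nu^Tw/\|w\|\to0$ for every interpolator computed from the data.

### 2.3 Convex Gaussian Min-max Theorem (CGMT)

Let $Z,\xi,\xi'$ have independent standard normal entries. For a continuous function $L$, with $w$ and $u$ ranging over compact sets, put
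$$\Phi=\min_w\max_u\ u^TZw+L(w,u),\qquad \phi=\min_w\max_u\ \|w\|\xi^Tu+\|u\|\xi'^Tw+L(w,u).$$
The CGMT [14] states that $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $L$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

We use it only to decide whether a set meets $\mathcal W$. Let $g\sim\mathcal N(0,I_d/d)$ be independent of $\mu$, and define
$$N(w)=\sqrt{\|w\|^2+(1-\mu^Tw)^2},\qquad \kappa(w)=\frac{g^Tw}{N(w)},\qquad \varepsilon_d=\left(\tfrac1d+\mathbb E\|\mu\|_\infty^2\right)^{1/4}.$$
Note that $\varepsilon_d\to0$. We write w.h.p. for "with probability tending to one".

**Lemma 3.** *Let $S\subset\mathbb R^d$ be compact, possibly depending on $\mu$.*

*(i) If $\max_S\kappa\le\sqrt{n/d}-\varepsilon_d$ w.h.p., then $S\cap\mathcal W=\emptyset$ w.h.p.*

*(ii) If $S$ is convex and $\max_S\kappa\ge\sqrt{n/d}+\varepsilon_d$ w.h.p., then $S\cap\mathcal W\ne\emptyset$ w.h.p.*

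*Proof.* See the Appendix.

### 2.4 A Scalar Channel

Let $Y_v=M+\sqrt v\,G$, with $G$ an independent standard normal. Write $s_v$ for the derivative of its log-density, $J(v)=\mathbb Es_v(Y_v)^2$ for its Fisher information, and $h(v)$ for its differential entropy. The function $s_v$ is smooth and satisfies $|s_v(y)|\le(3|y|+4\mathbb E|M|)/v$ [15]. Define
$$\ell(v)=\frac1{J(v)}-v,\qquad \ell(\infty)=r^2,\qquad f_v(y)=y+\frac{s_v(y)}{J(v)},$$
$$R(v)=\alpha\left(r^2-\frac{\ell(v)}{1+\delta\ell(v)}\right),\qquad T(v)=\frac{1+\delta^2\ell(v)}{\alpha\delta}.$$

**Lemma 4.** *Write $\ell=\ell(v)$ and $F=f_v(Y_v)$.*

*(a) The function $\ell(\cdot)$ is positive and continuous on $(0,\infty]$. It is constant if $M$ is Gaussian, and strictly increasing otherwise. Also, $\mathbb E\,{\rm Var}(M|Y_v)=v\ell/(v+\ell)$.*

*(b) We have $\mathbb Ef_v'(Y_v)=0$, $\ \mathbb EF^2=\mathbb EFM=r^2-\ell$, and $\mathbb E[M-F-\ell G/\sqrt v\mid Y_v]=0$.*

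*(c) Let $v\ge1/\delta$. Realize $Y_v$ by adding independent Gaussian noise to $B=Y_{1/\delta}$. Then $\mathbb EFB=r^2-\ell$ and $\mathbb E(B-F)^2=1/\delta+\ell$. The $L^2$ projection of $M$ onto ${\rm span}(B,F)$ is*
$$\hat M=\frac{F+\delta\ell B}{1+\delta\ell},\qquad\text{and}\qquad \alpha\,\mathbb E\hat M^2=R(v).$$

*Proof.* See the Appendix.

Set $v_0=\infty$ and $v_{k+1}=T(v_k)$. This sequence decreases to the largest fixed point $v_+$ of $T$. Let $v_*$ be the smallest minimizer of
$$h(v)-\frac\delta2\log\left(v-\frac1\delta\right),\qquad v>\frac1\delta.$$
This function tends to $+\infty$ at both ends. Since $h'=J/2$, its critical points are exactly the fixed points of $T$. Hence
$$\frac1\delta<\frac1{\alpha\delta}<v_*\le v_+.\tag{4}$$

## 3. Main Results

For a scalar function $f$ and $a\in\mathbb R^d$, let $f[a]$ have coordinates $f(\sqrt d\,a_j)/\sqrt d$. Starting from $u_0=0$, define for $k\ge1$
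$$a_k=u_{k-1}+\frac{P(\bar x-u_{k-1})}{\alpha},\qquad u_k=f_{v_k}[a_k],\qquad w_k={\rm SGD}\left(\frac{u_k}{\alpha r^2(1+\delta\ell(v_k))}\right).$$
By (3), $P\bar x$ and $Pu_{k-1}$ can be read off from $w_0$ and $w_{k-1}$. So $w_k$ costs $k+1$ runs of SGD and needs no other access to the data. In particular, $w_1$ is obtained by rescaling $w_0$, applying a scalar function to each weight, and retraining.

**Theorem 5 (restarted SGD).** *For every fixed $k\ge0$, we have $\rho(w_k)\to\sqrt{R(v_k)}$.*

*Proof.* See the Appendix.

The case $k=0$ gives the known value $R(\infty)=\alpha\delta r^4/(1+\delta r^2)$. The case $k=1$ is already beyond the reach of every mirror.

**Theorem 6 (all convex mirrors).** *There is a constant $R_{\rm mir}$, depending only on $\delta$ and the law of $M$, such that every sequence of mirrors satisfies*
$$\rho(w_\psi)\le\sqrt{R_{\rm mir}}+o_{\mathbb P}(1).$$
*If $M$ is not Gaussian, then $R_{\rm mir}<R(v_1)$. For every $M$, we have $R_{\rm mir}\le\alpha r^4/(r^2+\delta)$.*

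*Proof.* See the Appendix.

The proof explains the gap. In effect, a mirror denoises a Gaussian observation of $\mu$, and for SGD that observation has noise variance $v_1$. To gain correlation with $\mu$, a mirror must lengthen the weight vector, which raises the noise variance above $v_1$. A restart denoises after the first run has fixed the noise level, so it avoids this cost.

The last theorem concerns arbitrary measurable rules.

**Theorem 7 (information in the interpolating set).**

*(a) If $w\in\mathcal W$ is a function of the training data, then $\rho(w)\le\sqrt{R(1/\delta)}+o_{\mathbb P}(1)$. Some such rule attains this bound.*

*(b) If $w\in\mathcal W$ is a function of $\mathcal W$ alone, then*
$$\liminf_{d\to\infty}\mathbb E\,Q(\rho(w))\ge Q\big(\sqrt{R(v_*)}\big).$$

*Proof.* See the Appendix.

Part (b) covers global minimizers of non-convex potentials, affine combinations of the outputs of several mirrors, and restarts computed from earlier outputs. By Theorem 5, it is sharp whenever $v_*=v_+$. The rule in (a) uses $\bar x$ itself, which cannot be recovered from $\mathcal W$. The chain (1) follows from Theorems 5 and 6, Lemma 4(a) and (4).

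**Remark 8.** The second run can be tuned from the first, without knowing the law of $M$. Fix $\tau>0$ and add independent $\mathcal N(0,\tau I_d/d)$ noise to $a_1$. Estimate the law of $Y_{v_1+\tau}$ by convolving $\mathcal N(0,\tau)$ with the empirical law of the original $\sqrt d\,a_1$. Estimate $r^2$, and hence $v_1$, from $\|w_0\|^2\to\delta/(\alpha(1+\delta r^2))$.

The estimated score converges locally uniformly with a uniform linear bound, so its Fisher information converges too. Estimation therefore changes the initialization by $o_{\mathbb P}(1)$, and the proof of Theorem 5 gives squared margin $R(v_1+\tau)$. For each non-Gaussian $M$, this exceeds $R_{\rm mir}$ once $\tau$ is small enough.

## 4. Specific Results

For Gaussian $M$, the function $R$ is constant, so SGD is asymptotically optimal among all interpolators. This accounts for its advantage over $\ell_1$-SMD in Model 1 of [1]. We turn to other distributions.

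### 4.1 A Unique Fixed Point

**Lemma 9.** *If $\alpha\delta^3(1+\alpha\delta r^2)^2\,\mathbb EM^4<1$, then $T$ has a unique fixed point, and so $v_*=v_+$.*

*Proof.* See the Appendix.

For any fixed $M$, the condition holds when $\delta$ is close to $0$ or to $1$. As $\delta\to1$, (4) also gives $v_*\to\infty$, and hence $R(v_*)/R(\infty)\to1$. In contrast, $R(1/\delta)/R(\infty)$ tends to a limit above one for non-Gaussian $M$. Near the interpolation threshold, the data still reveal the structure of the mean, but $\mathcal W$ no longer offers any relative gain over SGD.

### 4.2 Extrapolating Away from a Bad Mirror

**Theorem 10.** *Suppose that $\sup_y s_{v_*}'(y)<0$. Put $\ell=\ell(v_*)$ and $\eta=-(v_*-1/\delta)s_{v_*}$, and define*
$$\psi(w)=\frac1d\sum_j\varphi(\sqrt d\,w_j),\qquad\text{where}\qquad \varphi'\left(\frac{\eta(y)}{1+\delta\ell}\right)=y-\eta(y).$$
*Then $\psi$ is smooth and strongly convex, and*
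$$\rho(w_\psi)^2\to\frac{\alpha\delta\ell^2}{1+\delta\ell},\qquad \rho\left(w_0+\frac{w_0-w_\psi}{\delta r^2}\right)\to\sqrt{R(v_*)}.$$

*Proof.* See the Appendix.

The first limit is that of SGD with $r^2$ replaced by $\ell$, so this mirror is strictly worse than SGD unless $M$ is Gaussian. Yet moving from $w_\psi$ through $w_0$ and beyond stays in $\mathcal W$ and attains the bound of Theorem 7(b).

The hypothesis holds for every $\delta$ if $|M|\le2$. Indeed, $s_v'=({\rm Var}(M|Y_v)-v)/v^2$, and $v_*>4$ by (4).

### 4.3 Sparse Means

Let $M=\pm r/\sqrt p$ with probability $p/2$ each, and $M=0$ otherwise. This is a proportional analogue of Model 2 of [1].

The value $v_1$ does not depend on $p$. As $p\to0$, rounding $Y_{v_1}$ to the nearest atom of $M$ has vanishing mean squared error. Hence $\ell(v_1)\to0$ and $R(v_1)\to\alpha r^2$. Even an interpolator that knows $\mu$ cannot do better, since $\rho(w)^2\le\|P\mu\|^2\to\alpha r^2$. By Theorem 6, every mirror misses this squared margin by a factor of at least $1+\delta/r^2$, which is unbounded for weak signals.

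## 5. Numerical Values

The table evaluates the closed-form errors of Section 4.3 in the limit $p\to0$. These are not simulations.

| $\delta$ | $r$ | SGD | Any convex mirror | Two runs of SGD |
|---|---|---|---|---|
| 0.1 | 2 | 0.155 | $\ge0.030$ | 0.029 |
| 0.5 | 2 | 0.124 | $\ge0.091$ | 0.079 |
| 0.5 | 1 | 0.342 | $\ge0.281$ | 0.240 |

For comparison, at the parameters of the first row, [1] predicts $0.155$ for SGD and $0.056$ for $\ell_1$-SMD on Model 2.

## 6. Conclusion

On Gaussian mixtures with non-Gaussian mean coordinates, implicit regularization loses accuracy twice: when the data are replaced by the interpolating set, and when a single convex potential selects from that set. One restart of SGD already gains more than any choice of mirror.

Two questions remain. We have not shown that Theorem 7(b) is sharp when $v_*<v_+$, and we do not claim that $R_{\rm mir}$ is attained. Extensions to anisotropic noise and to more classes would also be of interest.

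## References

1. D. Akhtiamov and B. Hassibi. The generalization error of stochastic mirror descent on over-parametrized linear models. arXiv:2302.09433, 2023.
2. S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
3. N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019.
4. K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.
5. D. Bean, P. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. PNAS, 2013.
6. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 2022.
7. V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139, 2019.
8. A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
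9. J. Ma and L. Ping. Orthogonal AMP. IEEE Access, 2017.
10. S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
11. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
12. G. Reeves and H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524, 2016.
13. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.
14. C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
15. Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.

## Appendix A. Technical Proofs

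### Proof of Lemma 1

Apply to the rows $y_ix_i^T$ an orthogonal matrix whose first row is $\mathbf 1^T/\sqrt n$. This produces $\sqrt n\,\bar x^T$ and $n-1$ standard normal vectors independent of $(\mu,\bar x)$. The orthogonal complement of those vectors is $V$. Thus
$$\mathcal W=\{w\in V:(P\bar x)^Tw=1\},$$
which gives (3). Conversely, $V={\rm span}\,\mathcal W$ and $P\bar x=w_0/\|w_0\|^2$. ∎

### Proof of Lemma 3

Condition on $\mu$, and let $Z$ have rows $z_i^T$. The quantity
$$\Phi=\min_{w\in S}\max_{\|u\|\le1}u^T\big(Zw-(1-\mu^Tw)\mathbf 1\big)$$
is nonnegative, and vanishes exactly when $S$ meets $\mathcal W$. Its auxiliary problem is
$$\phi=\min_{w\in S}\Big(\big\|\,\|w\|\xi-(1-\mu^Tw)\mathbf 1\big\|-\sqrt d\,g^Tw\Big)_+.$$
Letting $t\downarrow0$ in the CGMT gives $\mathbb P(\Phi=0)\le2\mathbb P(\phi=0)$. For convex $S$, it also gives $\mathbb P(\Phi>0)\le2\mathbb P(\phi>0)$.

The outer norm in $\phi$ equals $\sqrt n\,N(w)(1+O_{\mathbb P}(n^{-1/2}))$, uniformly in $w$. Both claims follow because $\sqrt d\,\varepsilon_d\to\infty$. ∎

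### Proofs of Lemmas 4 and 9

We use the standard Gaussian channel identities
$$\mathbb E[M|Y_v]=Y_v+vs_v,\qquad {\rm Var}(M|Y_v)=v+v^2s_v',$$
$$\mathbb EY_vs_v=-1,\qquad \mathbb Es_v'=-J,\qquad J'=-\mathbb E(s_v')^2.$$

They give $\mathbb E\,{\rm Var}(M|Y_v)=v-v^2J=v\ell/(v+\ell)$. The left side is positive and tends to $r^2$ as $v\to\infty$, so the same is true of $\ell$. Moreover, $\ell'={\rm Var}(s_v')/J^2$. This vanishes exactly when $Y_v$ is Gaussian, that is, when $M$ is Gaussian. This proves (a).

The identities also give $\mathbb Ef_v'=0$, $\mathbb EFs_v=0$ and $\mathbb EFY_v=r^2-\ell$. Hence $\mathbb EF^2=r^2-\ell$. By Stein's lemma, $F$ is orthogonal to each Gaussian component of $Y_v-M$, so $\mathbb EFM=\mathbb EFB=r^2-\ell$. Finally, $\mathbb E[M|Y_v]-F=-\ell s_v$ and $\mathbb E[G|Y_v]=-\sqrt v\,s_v$, which completes (b).

Part (c) follows from these moments together with $\mathbb EB^2=r^2+1/\delta$ and $\mathbb EMB=r^2$. In particular, $M-\hat M$ is orthogonal to both $B$ and $F$.

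For Lemma 9, every fixed point lies in $[1/(\alpha\delta),\infty)$. On this interval,
$$T'=\frac\delta\alpha\,\frac{{\rm Var}\big({\rm Var}(M|Y_v)\big)}{v^4J^2}\le\frac\delta\alpha\,\mathbb EM^4\,\frac{(v+r^2)^2}{v^4}\le\alpha\delta^3(1+\alpha\delta r^2)^2\,\mathbb EM^4<1.\qquad∎$$

### Proof of Theorem 5

For a tuple of vectors, we write $\Rightarrow$ when the joint empirical law of their coordinates, multiplied by $\sqrt d$, converges in probability in the quadratic Wasserstein distance. This convergence is preserved by continuous maps of linear growth, and it implies convergence of inner products. Put $e_k=\bar x-u_k$.

**Step 1: revealing $P$.** We construct orthonormal vectors $p_0,q_0,p_1,q_1,\dots$ such that each plane ${\rm span}(p_i,q_i)$ is invariant under $P$. Let $E_k$ be the span of the first $k$ pairs. Let $\mathcal F_k$ be generated by $\mu$, $\bar x$, these pairs and the action of $P$ on $E_k$.

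Suppose that $e_k$ is $\mathcal F_k$-measurable, as it is for $k=0$. Choose an $\mathcal F_k$-measurable unit vector $p_k\perp E_k$ with $e_k\in E_k+\mathbb Rp_k$. By rotation invariance, given $\mathcal F_k$, the map $P$ acts on $E_k^\perp$ as a uniformly random projection of rank $d-n+1-k$. Therefore
$$Pp_k=\theta p_k+\sqrt{\theta(1-\theta)}\,q_k,$$
where $\theta\to\alpha$ and $q_k$ is a uniform unit vector orthogonal to $E_k+\mathbb Rp_k$. The new plane is invariant, and $P$ has rank one on it. Since $Pe_k$ is now known, $e_{k+1}$ is $\mathcal F_{k+1}$-measurable.

Each $q_k$ can be coupled within $o_{\mathbb P}(1)$ of a fresh $\mathcal N(0,I_d/d)$ vector. So, with independent standard normals $G_i$,
$$(P-\alpha I_d)p_i=\sqrt{\alpha\delta}\,q_i+o_{\mathbb P}(1),\qquad(\mu,\bar x,q_0,\dots,q_k)\Rightarrow(M,B,G_0,\dots,G_k).\tag{5}$$

**Step 2: the noise levels.** We show by induction that
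$$\|e_k\|^2\to1/\delta+\ell(v_k),\qquad e_k^Tq_i\to0\quad\text{for every fixed }i.\tag{6}$$
For $i\ge k$ the inner product is zero by construction, so (6) holds for $k=0$.

Assume (6). Then $e_k=\sum_{i\le k}c_ip_i+o_{\mathbb P}(1)$ with $\sum c_i^2\to1/\delta+\ell(v_k)$. By (5),
$$a_{k+1}=\bar x+\frac{(P-\alpha I_d)e_k}{\alpha}=\bar x+\sqrt{\frac\delta\alpha}\sum_{i\le k}c_iq_i+o_{\mathbb P}(1).$$
The $c_i$ may be random. This causes no difficulty, because the consequences of (5) used here hold uniformly over bounded sets of coefficients.

Since $1/\delta+(\delta/\alpha)(1/\delta+\ell(v_k))=v_{k+1}$, we obtain $(\mu,\bar x,a_{k+1})\Rightarrow(M,B,Y_{v_{k+1}})$. Lemma 4(c) now gives the limit of $\|e_{k+1}\|^2$. Stein's lemma and $\mathbb Ef'_{v_{k+1}}=0$ give $e_{k+1}^Tq_i\to0$ for $i\le k$. This proves (6).

**Step 3: the margin.** By (5) and (6), the vectors $(P-\alpha I_d)\bar x$ and $(P-\alpha I_d)u_k$ are asymptotically in the span of the $q_i$. They are therefore asymptotically orthogonal to $\mu$, $\bar x$ and $u_k$. Hence
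$$a^TPb=\alpha\,a^Tb+o_{\mathbb P}(1)\qquad\text{for }a\in\{\mu,\bar x,u_k\},\ b\in\{\bar x,u_k\}.$$
Substituting into (3) and using Lemma 4(c), with $\ell=\ell(v_k)$ and with $F=0$ when $k=0$, gives
$$w_k=\frac1{\alpha r^2}\,P\,\frac{u_k+\delta\ell\,\bar x}{1+\delta\ell}+o_{\mathbb P}(1).$$
Thus $\mu^Tw_k\to R(v_k)/(\alpha r^2)$ and $\|w_k\|^2\to R(v_k)/(\alpha r^2)^2$. ∎

### Proof of Theorem 6

**Step 1: the constant.** For a triple $(c,b,H)$, write $m=\delta cr^2+b$ and $D(c)=r^2-\ell(c^{-2})$, with $D(0)=0$. Let $\Gamma$ be the set of triples with $0\le c\le\sqrt\delta$ and $H\ge0$ that satisfy
$$\alpha\delta=(1+\delta^2r^2)c^2+2\delta cb+H,\qquad b^2\le D(c)H,\qquad0\le m\le cr^2.\tag{7}$$
This set is nonempty and compact. Since $H\ge b^2/r^2$, the equality in (7) gives $\delta-c^2\ge\delta^2$ and
$$\alpha(\delta-c^2)=\delta^2c^2(r^2+1/\delta)+2\delta cb+H\ \ge\ \delta c^2+m^2/r^2.\tag{8}$$
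Define
$$R_{\rm mir}=\max_\Gamma\frac{m^2}{\delta-c^2}.$$
Combining (8) with $m\le cr^2$ gives $R_{\rm mir}\le\alpha r^4/(r^2+\delta)$.

Now let $M$ be non-Gaussian, and consider a maximizer. If $b\le0$, then $m\le\delta cr^2$, and (8) gives $R_{\rm mir}\le R(\infty)<R(v_1)$.

If $b>0$, then $c>0$ and $D(c)>0$. The equality in (7) forces $v:=c^{-2}>v_1$. In the setting of Lemma 4(c), put $U=\delta cB+bF/D(c)$. Then $\mathbb EMU=m$, and $\mathbb EU^2\le\alpha(\delta-c^2)$ by (7) and (8). Therefore
$$R_{\rm mir}\le\alpha\,\frac{(\mathbb EMU)^2}{\mathbb EU^2}\le R(v)<R(v_1).$$

**Step 2: a critical sublevel set.** The sets $K_a=\{\psi\le a\}$, for $a\ge\min\psi$, are compact and convex. They grow continuously from a point and exhaust $\mathbb R^d$. Put $\omega_a=\max_{K_a}\kappa_+\le\|g\|$.

The function $a\mapsto\mathbb E\omega_a$ is continuous and starts at a value at most $d^{-1/2}$. Its limit at infinity is $1-o(1)$, as one sees by taking large multiples of the component of $g$ orthogonal to $\mu$. For large $d$ we may therefore fix a deterministic $K=K_a$ such that $\omega=\omega_a$ has mean $\sqrt{n/d}+2\varepsilon_d$.

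The variable $\omega$ is 1-Lipschitz in $g$. If $w$ attains $\omega$, then replacing $\mu_j$ by an independent copy $\mu_j'$ lowers $\omega$ by at most $\|g\|\,|\mu_j-\mu_j'|\,|w_j|/N(w)$. The Gaussian Poincaré and Efron–Stein inequalities give
$${\rm Var}\,\omega\le1/d+4\,\mathbb E\|\mu\|_\infty^2\le4\varepsilon_d^4.$$
Hence $\omega\to\sqrt\delta$, and by Lemma 3(ii), $K$ meets $\mathcal W$ w.h.p. On that event, every solution $w_\psi$ of (2) lies in $K$.

**Step 3: the auxiliary maximizer.** Consider the closed convex cones
$$C=\{(\lambda w,\lambda):w\in K,\ \lambda\ge0\},\qquad C'=\{(w,\lambda-\mu^Tw):(w,\lambda)\in C\}.$$
Let $(\hat w,c)$ be the projection of $(g,0)$ onto $C'$, and put $m=\mu^T\hat w$. The projection has norm $\omega$, so
$$\|\hat w\|^2+c^2=g^T\hat w=\omega^2\to\delta.\tag{9}$$
In particular, $\|\hat w\|\ge\delta-o_{\mathbb P}(1)$, and $(c,m)$ lies in a fixed compact set w.h.p.

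The point $(\hat w,c+m)$ minimizes $\|w-g\|^2+(\lambda-\mu^Tw)^2$ over $C$. So $(g+c\mu-\hat w,-c)$ is normal to $C$ at that point. Equivalently,
$$\hat w=\Pi(g+c\mu,\ m),$$
where $\Pi$ is the first component of the projection onto $C$. The map $\Pi$ is deterministic, 1-Lipschitz and monotone in its first argument, and it vanishes at the origin.

**Step 4: two inequalities.** For now, treat $(c,m)$ as fixed numbers. By independence, $\mu^T\Pi(g,m)\to0$. Monotonicity and the Lipschitz bound then show that
$$\mu^T\Pi(g+c\mu,m)\ \text{ lies between }0\text{ and }cr^2,\text{ up to }o_{\mathbb P}(1).\tag{10}$$
Put $e=\Pi(g+c\mu,m)-\delta(g+c\mu)$. We claim that, for $c\ge0$,
$$\big|\mu^Te-c\,\ell(c^{-2})\,g^Te\big|\le\sqrt{D(c)}\,\|e\|+o_{\mathbb P}(1).\tag{11}$$

For $c=0$, this follows from independence. For $c>0$, set $v=c^{-2}$ and condition on $Y=\mu+g/c$, which determines $e$. By Lemma 4(b), the coordinates of $\mu-f_v[Y]-c\,\ell(v)g$ are conditionally independent and centered. Their largest conditional variance is $1/d$ times the maximum of $d$ i.i.d. integrable variables, so it tends to zero. The inner product of this vector with $e$ is therefore $o_{\mathbb P}(1)$. Since $\|f_v[Y]\|^2\to D(c)$, Cauchy–Schwarz gives (11).

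On the event that $\|g\|$ and $\|\mu\|$ are bounded, the quantities in (10) and (11) are equicontinuous in $(c,m)$ on compact sets. A finite net makes both statements uniform, so they hold at the random pair $(c,m)$ of Step 3.

If $c<0$, then (10) gives $\rho(\hat w)\le o_{\mathbb P}(1)$. If $c\ge0$, set $b=\mu^Te$ and $H=\|e\|^2$. By (9), we have $g^Te\to0$. Expanding $\hat w=\delta(g+c\mu)+e$ in (9), and using (10) and (11), shows that $(c,b,H)$ satisfies all the constraints defining $\Gamma$ up to $o_{\mathbb P}(1)$. By compactness, its distance to $\Gamma$ tends to zero. In both cases,
$$\rho(\hat w)\le\sqrt{R_{\rm mir}}+o_{\mathbb P}(1).$$

**Step 5: back to $\mathcal W$.** Suppose that $w\in K$ and $\kappa(w)\ge\sqrt{n/d}-\varepsilon_d$. The unit vector $z=(w,1-\mu^Tw)/N(w)$ lies in $C'$, so
$$z^T(\hat w,c)\ge z^T(g,0)=\kappa(w).$$
By (9), this gives $z-(\hat w,c)/\omega\to0$, uniformly over such $w$. Since $\|\hat w\|$ is bounded below, $\rho(w)=\rho(\hat w)+o_{\mathbb P}(1)$.

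For each $\gamma>0$, Lemma 3(i) therefore applies to
$$S=\big\{w\in K:\ \mu^Tw\ge(\sqrt{R_{\rm mir}}+\gamma)\|w\|\big\}.$$
Together with Step 2, this proves the theorem. ∎

### Proof of Theorem 7

**Part (a).** Given the data, the coordinates of $\mu$ are independent. Their mean is $\hat\mu=\mathbb E[\mu|\bar x]$, and their largest variance is $o_{\mathbb P}(1)$. Hence every rule with $w\in\mathcal W\subset V$ satisfies
$$\rho(w)=\hat\mu^Tw/\|w\|+o_{\mathbb P}(1)\le\|P\hat\mu\|+o_{\mathbb P}(1).$$
Since $P$ is independent of $\bar x$, Lemma 4(a) gives
$$\|P\hat\mu\|^2\to\alpha\big(r^2-\mathbb E\,{\rm Var}(M|Y_{1/\delta})\big)=R(1/\delta).$$
Also $\bar x^TP\hat\mu\to\alpha r^2>0$, so the interpolator $P\hat\mu/(\bar x^TP\hat\mu)$ attains the bound.

**Part (b).** Let $d'=d-n+1$, and let the rows of $O\in\mathbb R^{d'\times d}$ be a uniformly random orthonormal basis of $V$. For $u>0$, put
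$$b_u=\sqrt d\,\mu+\sqrt u\,\xi,\qquad U_u=Ob_u,$$
with $\xi$ standard normal. By Lemma 1, we may regard $w$ as a function of $(O,U_{d/n})$.

Let $p_u$ be the density of $U_u$ given $O$. Write ${\rm h}$ for differential entropy, and set
$$h_d(u)=\tfrac1d\,{\rm h}(U_u|O),\qquad j_d(u)=\tfrac1d\,\mathbb E\|\nabla\log p_u(U_u)\|^2\le1/u.$$
The vector forms of the Gaussian channel identities are
$$h_d'=j_d/2,\qquad j_d'=-\tfrac1d\,\mathbb E\|\nabla^2\log p_u\|_F^2,\tag{12}$$
$$\mathbb E\big\|\mathbb E[O\mu|O,U_u]\big\|^2=\tfrac{d'}d(r^2-u)+u^2j_d(u),\qquad{\rm Cov}(O\mu|O,U_u)=\frac{uI_{d'}+u^2\nabla^2\log p_u}{d}.\tag{13}$$

*Step 1: the entropy.* Let $A\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d)$ entries, let $\zeta$ be standard normal, and let $\Delta>0$. Suppose that $b$ has i.i.d. non-constant coordinates, distributed as $X$, with a finite fourth moment. Then the mutual information satisfies
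$$\frac1d\,{\rm I}(b;Ab+\sqrt\Delta\,\zeta\mid A)\to\min_{t>0}\left\{{\rm I}(X;X+\sqrt t\,G)+\frac\alpha2\left(\log\frac{\alpha t}\Delta+\frac\Delta{\alpha t}-1\right)\right\}.$$
This is the linear case of [13, Theorem 1], written in the one-parameter form of [12]. Taking $b=b_u$ gives
$$\frac1d\,{\rm h}(Ab_u+\sqrt\Delta\,\zeta\mid A)\to\min_{t>0}\left\{h(u+t)-\frac\delta2\log t+\frac\Delta{2t}\right\}+C_\delta,$$
where $C_\delta$ depends only on $\delta$.

Given $A$, the vector $Ab_u$ has an independent Gaussian summand with covariance $uAA^T$. So de Bruijn's identity gives
$$0\le{\rm h}(Ab_u+\sqrt\Delta\,\zeta|A)-{\rm h}(Ab_u|A)\le\frac\Delta{2u}\,\mathbb E\,{\rm tr}(AA^T)^{-1}=\frac{\Delta\,dd'}{2u(d-d'-1)}=O(\Delta d).$$
Moreover, $A$ has the law of $\Sigma O$ for an invertible $\Sigma$ independent of $O$. Thus ${\rm h}(Ab_u|A)-{\rm h}(U_u|O)$ does not depend on $u$. Letting $d\to\infty$ and then $\Delta\to0$, we obtain
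$$h_d(u)-h_d(u')\to\Lambda(u)-\Lambda(u'),\qquad\Lambda(u)=\min_{t>0}\left\{h(u+t)-\frac\delta2\log t\right\}.\tag{14}$$

*Step 2: the Fisher information.* Fix a small $\gamma>0$, and put $\sigma_i=1/\delta-i\gamma$ for $i=1,2,3$. Let $t_\gamma$ attain $\Lambda(\sigma_3)$. Concavity of $h_d$ and of $h$, together with (14), gives
$$\limsup_dj_d(\sigma_2)\le\frac2\gamma\big(\Lambda(\sigma_2)-\Lambda(\sigma_3)\big)\le J(\sigma_3+t_\gamma).$$
As $\gamma\to0$, the $t_\gamma$ stay in a compact subset of $(0,\infty)$, and their limit points attain $\Lambda(1/\delta)$. Since $J$ is decreasing and $v_*$ is the smallest minimizer,
$$\limsup_{\gamma\to0}\ \limsup_d\ j_d(\sigma_2)\le J(v_*).\tag{15}$$

*Step 3: the error.* By the mean value theorem, there is $u=u(d)\in[\sigma_2,\sigma_1]$ with $|j_d'(u)|\le1/(\gamma\sigma_2)$. By (12) and (13), the operator norm of ${\rm Cov}(O\mu|O,U_u)$ then tends to zero in mean.

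For large $d$ we have $u<d/n$, so we may realize $U_{d/n}$ by adding independent noise to $U_u$. Condition on $O$, $U_u$ and this noise. Then $w$ is fixed, and $\rho(w)=(O\mu)^TOw/\|w\|$. Therefore
$$\rho(w)\le\big\|\mathbb E[O\mu|O,U_u]\big\|+o_{\mathbb P}(1).$$
The function $x\mapsto Q(\sqrt x)$ is decreasing and convex. Jensen's inequality, (13) and $j_d(u)\le j_d(\sigma_2)$ give
$$\mathbb E\,Q(\rho(w))\ge Q\left(\sqrt{\tfrac{d'}d(r^2-u)+u^2j_d(\sigma_2)}\right)-o(1).$$
Let $d\to\infty$ and then $\gamma\to0$. By (15), the expression under the root has upper limit at most $\alpha(r^2-1/\delta)+J(v_*)/\delta^2$. The equation $v_*=T(v_*)$ gives $J(v_*)=\alpha\delta/(1+\delta\ell(v_*))$, so this bound equals $R(v_*)$. ∎

### Proof of Theorem 10

Write $v=v_*$, $t=v-1/\delta$ and $\lambda=1+\delta\ell$. The equation $v=T(v)$ gives $tJ(v)=\delta$ and $\alpha t=\lambda$.

By hypothesis, $\eta'$ is bounded below by a positive constant. Also $\eta'\le t/v<1$, since $s_v'\ge-1/v$. Hence $\varphi$ is defined on all of $\mathbb R$, and $\varphi''=\lambda(1-\eta')/\eta'$ is bounded above and below by positive constants.

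Put $a=\mu+\sqrt v\,g$ and $w^\circ=\eta[a]/\lambda$. The law of large numbers and the Gaussian channel identities give
$$\|w^\circ\|^2\to\frac\delta{\alpha\lambda},\qquad\mu^Tw^\circ\to\frac{\delta\ell}\lambda,\qquad g^Tw^\circ\to\frac{\delta\sqrt v}\lambda,\qquad N(w^\circ)\to\frac{\sqrt{\delta v}}\lambda.\tag{16}$$
Likewise, $\psi(w^\circ)$ converges to a constant $L$.

Consider the convex function $\chi(w)=\sqrt\delta\,N(w)-g^Tw$. By (16), $\chi(w^\circ)\to0$ and
$$\sqrt v\,\nabla\chi(w^\circ)=\eta[a]-a+o_{\mathbb P}(1)=-\nabla\psi(w^\circ)+o_{\mathbb P}(1).$$
By strong convexity there is $c_1>0$ such that, uniformly in $w$,
$$\psi(w)+\sqrt v\,\chi(w)\ge L+c_1\|w-w^\circ\|^2-o_{\mathbb P}(1).\tag{17}$$

Fix $\gamma>0$ and let $K=\{\psi\le L+\gamma\}$, which is bounded uniformly in $d$. For a small fixed $\gamma'>0$, the point $w^\circ+\gamma'g$ lies in $K$ w.h.p. At this point $\chi\le-\gamma'(1-\sqrt\delta)+o_{\mathbb P}(1)$. Lemma 3(ii) therefore gives $w_\psi\in K$ w.h.p.

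By (17), every $w\in K$ with $\kappa(w)\ge\sqrt{n/d}-\varepsilon_d$ satisfies $\|w-w^\circ\|^2\le\gamma/c_1+o_{\mathbb P}(1)$. Apply Lemma 3(i) to the points of $K$ at which $(\|w\|,\mu^Tw)$ is at distance at least $C\sqrt\gamma$ from the limit of $(\|w^\circ\|,\mu^Tw^\circ)$, for a large constant $C$. Since $\gamma$ is arbitrary, the first two limits in (16) also hold for $w_\psi$. This gives the limit of $\rho(w_\psi)^2$.

Finally, $w_\psi^Tw_0=\|w_0\|^2$, because $w_0$ is the point of $\mathcal W$ nearest the origin. The proof of Theorem 5 gives
$$\|w_0\|^2\to\frac{\delta}{\alpha(1+\delta r^2)},\qquad \mu^Tw_0\to\frac{\delta r^2}{1+\delta r^2}.$$
The extrapolated vector is a positive multiple of $\tilde w=(1+\delta r^2)w_0-w_\psi$, and
$$\mu^T\tilde w\to\delta\left(r^2-\frac\ell\lambda\right),\qquad\|\tilde w\|^2\to\frac{\delta^2}\alpha\left(r^2-\frac\ell\lambda\right).$$
Hence $\rho(\tilde w)\to\sqrt{R(v_*)}$. ∎
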